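\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[section]{placeins}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calI}{\mathcal I}

\title{Large repairs of actuator schedules for every horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study schedules that use each of the $d$ actuators of a linear system
in one of $N$ time slots and preserve all tail reachability spaces.
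A graph lists the pairs of actuators that must be kept in different slots.
We ask how many actuators have to move in order to remove one conflict.
For every $N\geq2$, we construct arbitrarily large systems with $N$ slots
of equal size, at most one forbidden partner per actuator, and a schedule
with a single conflict. The conflict can be removed, but every repair moves
at least $c_Nd$ actuators, where $c_N=\exp(-O(N\log^2N))$.
Linear lower bounds with one forbidden partner per actuator were known
for two slots. For each fixed $K\geq1$, we also obtain systems with
$N=(\log d)^{K+o(1)}$ in which $d^{1/K-o(1)}$ actuators must move.
For any prescribed bound on the size of an update, the examples can be
chosen so that no sequence of such updates repairs the schedule without
raising the conflict count. Decoupled systems, which consist of independent
delay lines of length $N$, behave differently. If they have at most one
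forbidden partner per actuator and $N\geq5$, then $O(\log d/\log N)$
exchanges always reduce a positive conflict count.
\end{abstract}

\section{Introduction}

A one-use schedule assigns each actuator of a control system to a single
time slot. It is called compatible if, from every slot onward, the
remaining actuators can make the same terminal corrections as the
unrestricted system. A graph $H$ specifies pairs of actuators that must
be used at different times. Suppose that a compatible schedule meets all
these requirements and that one more pair is then forbidden. We ask how
much of the schedule may have to change, and whether a larger number of
slots makes the change small.

K{\k{e}}dzierski and Kraso\'n introduced compatible schedules in
\cite{KK1} and studied their repair in \cite{KK2}. They give a condition
under which one exchange reduces the number of conflicts. They also
construct two-slot systems in which $H$ is a matching and every strict
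improvement moves half of the actuators \cite[Section~5]{KK2}.
With two slots, an actuator that moves has only one possible destination,
so forced moves can form a long chain. Adding empty slots does not change
this. We therefore consider $N$ slots of equal size, all subject to the
same basis condition. Every actuator can then be exchanged into every
other slot, by the symmetric exchange property of bases \cite{Brualdi}.
If $H$ is a matching, at most a fraction $1/(N-1)$ of the actuators
outside a given slot have a forbidden partner in it. One might therefore
expect short repairs when $N$ is large.

For such systems, a conflict-free compatible schedule is a partition of a
matroid into bases that are stable sets of $H$. Arndt, Moseley, Pruhs and
Zlatin discuss the corresponding coloring problem \cite{AMPZ}.
H\"orsch, Kaiser and Kriesell conjectured that such a partition exists
whenever the matroid splits into $N\geq3$ bases and $H$ is a matching
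\cite[Conjecture~4]{HKK}. Their hardness proof for $N\geq3$ forces long
chains of assignments, but it uses graphs of degree $N-1$. Our question
concerns the distance to a solution, and every example below has a solution.
Distances of this kind have been studied for graph packings
\cite{Untangling}, for edge colorings \cite{SK}, and for locally checkable
labelings, where they are called mending volumes \cite{MSV}.
Those problems have no basis constraints.

Our main result shows that no fixed number of slots guarantees short
repairs. For every $N\geq2$, there are arbitrarily large systems in which
$H$ is a matching and the removal of one conflict moves a positive fraction
of all actuators. The fraction depends only on $N$. We also prove
polynomial lower bounds for polylogarithmic horizons. The two-slot
matching example in \cite{KK2} can be repaired by single exchanges that
never raise the conflict count. In our examples this fails for updates of
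any prescribed size.

We first show that the expected short repairs do exist for decoupled
systems with a matching conflict graph and at least five slots.
The two-slot examples in \cite{KK2} are decoupled, so a different
mechanism is needed. We then build a configuration in which one forced
move causes many others, and we connect copies of it in layers.

\section{Schedules and the size of a repair}

We use the model of \cite{KK1,KK2}. The system is
\[
 x_k=Ax_{k-1}+Gu_k,\qquad k=1,\ldots,N,
\]
with $A\in\R^{d\times d}$ and $G=[g_1,\ldots,g_d]\in\R^{d\times d}$.
Its tail reachability spaces are
\[
 W_k=\Col[\,A^{N-k}G\mid\cdots\mid AG\mid G\,],\qquad W_{N+1}=0,
\]
and we require $W_1=\R^d$. The rank increments are
$r_k=\dim(W_k/W_{k+1})$. A schedule is a partition
$\calI=(I_1,\ldots,I_N)$ of the actuator set $E=\{1,\ldots,d\}$.
It is \emph{compatible} if, for each $k$, the vectors
$A^{N-k}g_i+W_{k+1}$ with $i\in I_k$ form a basis of $W_k/W_{k+1}$.

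Let $H$ be a simple graph on $E$, with maximum degree $\Delta$.
A \emph{conflict} is an edge whose ends lie in the same slot, and
$\kappa(\calI)$ denotes the number of conflicts. An \emph{update} replaces
one compatible partition by another. It \emph{moves} the actuators whose
slots change. An \emph{exchange} interchanges the slots of two actuators.
For a compatible partition with a conflict, put
\[
 R(\calI)=\text{the least number of actuators moved by an update of $\calI$
 that decreases }\kappa.
\]
Thus $R(\calI)\leq d$ whenever such an update exists.
All logarithms are natural.

\begin{lemma}[Shift systems]\label{lem:shift}
Let $V$ be a real vector space of dimension $\rho$, spanned by
$d=N\rho$ vectors $c_1,\ldots,c_d$. On $V^N\cong\R^d$, define
\[
 A(\xi_1,\ldots,\xi_N)=(0,\xi_1,\ldots,\xi_{N-1}),\qquad
 g_i=(c_i,0,\ldots,0).
\]
Then $r_1=\cdots=r_N=\rho$. A partition is compatible exactly when
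$(c_i)_{i\in I_k}$ is a basis of $V$ for every $k$.
\end{lemma}

\begin{proof}
The space $W_k$ is the sum of the first $N-k+1$ copies of $V$.
Projection onto the last of these copies identifies $W_k/W_{k+1}$ with
$V$ and sends the class of $A^{N-k}g_i$ to $c_i$.
\end{proof}

All systems below are shift systems. We call $c_i$ the \emph{column} of
actuator $i$. Different actuators may have equal columns.

\paragraph{Configurations and wires}
A \emph{configuration} is a family of columns with an initial partition
into $N$ bases. The direct sum of configurations is formed in the direct
sum of their spaces, with the initial partitions joined slot by slot.
A partition of the sum is compatible exactly when its restriction to each
summand is compatible.

The initial slot of an actuator is its \emph{home}. In any other slot,
the actuator is \emph{displaced}. Some actuators will also have a
\emph{target} slot, different from their home. Such an actuator
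\emph{fires} if it lies in its target slot. A \emph{wire} from $y$ to $x$
is an edge of $H$ for which the target of $y$ is the home of $x$.
A wire is not a conflict in the initial partition. In any partition,
\begin{equation}\label{eq:wire}
 \text{if $y$ fires and the wire is not a conflict, then $x$ is displaced.}
\end{equation}

\section{Short repairs in decoupled systems}

A shift system is \emph{decoupled} if every column is a member of one
fixed basis of $V$. The system then consists of $\rho$ independent delay
lines. In a compatible partition, each slot has exactly one actuator with
each column.

We use the following theorem of Haxell \cite{Haxell01}. If a graph has
maximum degree at most $\Delta\geq1$ and $P_1,\ldots,P_t$ are disjoint
vertex sets of size at least $2\Delta$, then one can choose a vertex from
each $P_i$ so that no two chosen vertices are adjacent. The idea of
refilling one class by such a choice comes from work on strong coloring
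\cite{Haxell04,ABZ}.

\begin{proposition}[Decoupled systems]\label{prop:decoupled}
Consider a decoupled system with $\Delta\geq1$ and $N>4\Delta$, and put
\[
 h=\left\lfloor\frac{\log\rho}{\log(N/\Delta-3)}\right\rfloor.
\]
From any compatible partition $\calI$ with a conflict, the conflict count
can be decreased by at most $1+\Delta+\cdots+\Delta^h$ compatible
exchanges, none of which creates a conflict. In particular, if $H$ is a
matching and $N\geq5$, then
\[
 R(\calI)\leq2+\frac{2\log\rho}{\log(N-3)}.
\]
\end{proposition}

\begin{proof}
Let $v\in I_k$ be an end of a conflict. Throughout the proof, $I_k$ denotes
the set before any exchange. For $x\in I_k$, let $P(x)$ consist of the
actuators outside $I_k$ that have the same column as $x$ and whose slot
contains no neighbor of $x$. These sets are disjoint, and
$|P(x)|\geq N-1-\Delta$.

Write $N_H(X)$ for the set of actuators with a neighbor in $X$. Define
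\[
 X_0=I_k,\qquad
 X_{j+1}=\{x\in X_j:|P(x)\setminus N_H(X_j)|<2\Delta\}.
\]
For $x\in X_{j+1}$, at least $N-3\Delta$ members of $P(x)$ lie in
$N_H(X_j)$. Hence
\[
 (N-3\Delta)|X_{j+1}|\leq|N_H(X_j)|\leq\Delta|X_j|,
\]
and so $X_{h+1}=\varnothing$. Say that $x$ has level $j$ if
$x\in X_j\setminus X_{j+1}$. In this case $P(x)\setminus N_H(X_j)$ has
at least $2\Delta$ members. By Haxell's theorem, we can choose $y(x)$ from
this set for every $x\in I_k$ so that no two choices are adjacent.
All neighbors of $y(x)$ in $I_k$ have lower level than $x$.

Let $U$ be the smallest subset of $I_k$ that contains $v$ and contains,
with each $x$, the neighbors of $y(x)$ in $I_k$. Since the levels decrease,
$|U|\leq1+\Delta+\cdots+\Delta^h$. Go through $U$ in order of
nondecreasing level and exchange $x$ with $y(x)$. Stop after the first
exchange in which $x$ has a neighbor in $I_k$. This happens at the latest
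when $x=v$. Each exchange is compatible, because the two columns are equal.

When $y(x)$ enters slot $k$, its neighbors in $I_k$ have already left,
and it is not adjacent to an earlier arrival. The slot that receives $x$
originally contained no neighbor of $x$. Its earlier arrivals have no
neighbor in $I_k$, by the stopping rule. Thus no conflict is created.
The last actuator $x$ has a neighbor in $I_k$. By the stopping rule again,
this neighbor is still in slot $k$, so the last exchange removes a conflict.
\end{proof}

For matchings, the logarithmic order is attained by a tree. Start with
$N$ equal columns, one in each slot. Give the actuators outside slot~1
the target~1, and wire each of them to the slot-1 actuator of a new group
of $N$ equal columns. Continue to depth $t$. Take two copies and join the
slot-1 actuators of their roots by an edge. By \eqref{eq:wire}, a repair
displaces an actuator at every depth of one copy. It moves at least $t+1$
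actuators, while $\rho=2\sum_{j=0}^t(N-1)^j$.

\section{Multiplying forced moves}\label{sec:gadgets}

In this tree, the size grows by a factor $N-1$ at each depth, while the
number of forced moves stays the same. For a linear lower bound, the two
quantities must grow at the same rate. We construct a configuration with
many actuators, called sensors, such that the displacement of any sensor
forces $L$ other actuators to fire. Throughout this section, $N\geq2$
and $L\geq6$ is even.

\subsection{Doublers}

Fix a slot $k$. Take a space of dimension $2N-1$ with a basis consisting
of $\varepsilon$ and of vectors $p_\ell,q_\ell$ for the slots $\ell\ne k$.
The \emph{doubler for slot $k$} has the $N(2N-1)$ actuators listed in
Table~\ref{tab:doubler}. Its edges in $H$ are the pairs
$\{\alpha_\ell,\beta_\ell\}$. Each of its $2(N-1)^2$ relays has target $k$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
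\toprule
Actuator & Column & Home\\
\midrule
trigger & $\varepsilon$ & $k$\\
$\alpha_\ell$ & $\varepsilon+p_\ell$ & $k$\\
$\beta_\ell$ & $\varepsilon+q_\ell$ & $\ell$\\
$\gamma_\ell$ & $\varepsilon+p_\ell+q_\ell$ & $k$\\
$N-1$ relays & $p_\ell$ & one in each slot other than $k$\\
$N-1$ relays & $q_\ell$ & one in each slot other than $k$\\
\bottomrule
\end{tabular}
\caption{The doubler for slot $k$. There is one trigger. The other rows
are repeated for every $\ell\ne k$.}
\label{tab:doubler}
\end{table}

Initially, slot $k$ contains the columns $\varepsilon$,
$\varepsilon+p_\ell$ and $\varepsilon+p_\ell+q_\ell$ for all $\ell\ne k$.
A slot $\ell\ne k$ contains $\varepsilon+q_\ell$ and all basis vectors
other than $\varepsilon$. These are bases, and there is no conflict.

In graph terms, the doubler consists of $N-1$ copies of $K_4$ sharing the
trigger edge, with some edges repeated. The actuators $\alpha_\ell$ and
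$\beta_\ell$ are opposite edges. Forbidden pairs of opposite edges of
$K_4$ are a well-known obstruction to partitions into bases, and a version
with repeated edges is due to McDiarmid; see \cite{HKK}.

\begin{lemma}[Doubling]\label{lem:doubler}
In a compatible partition of a doubler with no conflict, if the trigger
is displaced, then at least two relays fire.
\end{lemma}

\begin{proof}
Suppose that at most one relay fires. Slot $k$ has $2N-1$ actuators,
and the trigger is not among them. At most $N-1$ come from the pairs
$\{\alpha_\ell,\beta_\ell\}$, and at most $N-1$ are of the form
$\gamma_\ell$. Hence slot $k$ contains exactly one relay, every
$\gamma_\ell$, and one member of every pair.

Suppose that this relay has column $p_\ell$. Its column and that of
$\beta_\ell$ add up to the column of $\gamma_\ell$. Thus $\beta_\ell$ is
not in slot $k$, and $\alpha_\ell$ is. Exactly $N+1$ columns have a nonzero
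$p_\ell$-coordinate: those of $\alpha_\ell$, $\gamma_\ell$ and $N-1$ relays.
Three of them are in slot $k$. This leaves $N-2$ for the other $N-1$ slots,
each of which needs one. We have a contradiction. If the relay has column
$q_\ell$, interchange $p_\ell$ with $q_\ell$ and $\alpha_\ell$ with
$\beta_\ell$ in this argument.
\end{proof}

A doubler has one trigger and $2(N-1)^2$ relays. A tree of doublers
therefore grows too quickly when $N\geq3$. The next configuration has only
$N-1$ outputs per sensor.

\subsection{Amplifiers}

We need a matrix of small rank with unit diagonal whose off-diagonal
entries form no short directed cycle. The relation between rank and short
cycles is studied in \cite{CPR}. For our purpose it is enough to take a
tensor power, a standard device for rank bounds of this type
\cite{Haemers}.

Let $S$ be the cyclic shift on $\R^{\Z/L\Z}$, so that $Se_i=e_{i+1}$. Put
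\begin{gather*}
 m=\lceil L\log(4N^4)\rceil,\qquad J=(\Z/L\Z)^m,\qquad n=|J|=L^m,\\
 B=(\Id-S)^{\otimes m},\qquad T=\Id-B.
\end{gather*}
The rows and columns of $B$ and $T$ are indexed by $J$.
Since $\Id-S$ has rank $L-1$, the rank of $B$ is $s=(L-1)^m$. Thus
\begin{equation}\label{eq:rank}
 n/s=(1-1/L)^{-m}\geq \mathrm e^{m/L}\geq4N^4.
\end{equation}

\begin{lemma}\label{lem:cycle}
Let $U\subseteq J$ be nonempty. Suppose that for every $j\in U$ there is
an $i\in U$ with $T_{ji}\ne0$. Then $|U|\geq L$.
\end{lemma}

\begin{proof}
The matrix $B$ has unit diagonal, and $B_{ji}\ne0$ only if
$j-i\in\{0,1\}^m$. Hence $T_{ji}\ne0$ only if
$j-i\in\{0,1\}^m\setminus\{0\}$. Repeated use of the hypothesis gives
distinct $j_1,\ldots,j_t\in U$ such that all differences $j_a-j_{a+1}$,
with $j_{t+1}=j_1$, lie in this set. Choose a coordinate in which the first
difference equals $1$. The differences sum to zero, so the number of them
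with a $1$ in this coordinate is a positive multiple of $L$.
Therefore $t\geq L$.
\end{proof}

Let $w_1,\ldots,w_s$ be a basis of $\Col B$, and set
\[
 V=\{(\xi_1,\ldots,\xi_N)\in(\R^J)^N:
       \xi_\ell-\xi_{\ell'}\in\Col B\text{ for all }\ell,\ell'\}.
\]
This space has dimension $n+(N-1)s$. Each projection
$\pi_\ell:V\to\R^J$, $\xi\mapsto\xi_\ell$, is surjective.
The \emph{amplifier for slot $k$} has three kinds of actuators.
\begin{itemize}
\item For each $i\in J$, there is one \emph{sensor} of index $i$, with
home $k$. Its column has $\xi_k=e_i$ and $\xi_\ell=Te_i$ for $\ell\ne k$.
It belongs to $V$ because $e_i-Te_i=Be_i$.
\item For each $i\in J$, there are $N-1$ \emph{outputs} of index $i$,
one with each home other than $k$. They have target $k$ and column
$(e_i,\ldots,e_i)$.
\item For each $a\in\{1,\ldots,s\}$ and each slot $\ell$, there are
$N-1$ \emph{guards} with target $\ell$, one with each home other than
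$\ell$. Their column has $\xi_\ell=w_a$ and all other components zero.
\end{itemize}
The columns of the guards with home $\ell$ form a basis of
$\ker\pi_\ell$. The other $n$ columns with home $\ell$ project under
$\pi_\ell$ to the standard basis of $\R^J$. Hence the initial partition
is compatible.

\begin{lemma}[Amplification]\label{lem:amplifier}
In a compatible partition of an amplifier, suppose that $\sigma$ sensors
are displaced, $\omega$ outputs fire, and $\varphi$ guards fire. Then
\begin{equation}\label{eq:balance}
 \sigma\leq\omega+\varphi.
\end{equation}
If $\sigma>0$ and $\varphi=0$, then $\omega\geq\sigma\geq L$.
\end{lemma}

\begin{proof}
Slot $k$ contains $n-\sigma$ sensors, $\omega$ outputs, and at most
$\varphi$ guards with target $k$. The guards with other targets have only
$(N-1)s$ different columns, so at most this many lie in slot $k$.
The slot has $n+(N-1)s$ actuators, which gives \eqref{eq:balance}.

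Now suppose that $\sigma>0$ and $\varphi=0$. For every slot $\ell$, the
images under $\pi_\ell$ of the columns in that slot span $\R^J$.
No guard in slot $\ell$ has target $\ell$, so the guards contribute only
zero vectors to these images.

Let $U$ be the set of indices of displaced sensors, and fix $j\in U$.
Under $\pi_k$, a sensor or output of index $i$ has image $e_i$.
The sensor of index $j$ has left slot $k$. Thus an output of index $j$
lies in slot $k$. This holds for every $j\in U$, so $\omega\geq\sigma$.

At most $N-2$ outputs of index $j$ remain for the other $N-1$ slots.
Choose a slot $\ell\ne k$ that has none. It still needs a column whose
image under $\pi_\ell$ has a nonzero $j$th coordinate. Neither its guards
nor its outputs have such a column. It therefore contains a sensor, of
index $i$ say, with $T_{ji}\ne0$. This sensor is displaced, so $i\in U$.
Lemma~\ref{lem:cycle} gives $\sigma=|U|\geq L$.
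\end{proof}

\subsection{Rings}

The bound $\omega\geq L$ can fail when a guard fires. By \eqref{eq:rank},
however, there are far fewer guards than sensors. We can therefore make
each firing guard displace two further sensors.

A \emph{cell} is the direct sum of $N$ amplifiers, one for each slot.
For every slot $k$, it has $n$ sensors with home $k$, $(N-1)n$ outputs
with target $k$, and $N(N-1)s$ guards with target $k$.

Take $L$ cells, indexed by $t\in\Z/L\Z$. For each guard of cell $t$, add
a separate doubler for the target slot of that guard, and wire the guard
to its trigger. Wire the relays of all these doublers to distinct sensors
of cell $t+1$. For each home slot, the number of sensors needed in this
cell is
\[
 N(N-1)s\cdot2(N-1)^2\leq2N^4s\leq n/2.
\]
The direct sum of these cells and doublers, with all the edges just
described and the edges inside the doublers, is a \emph{ring}.
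In each cell, choose $n/2$ unwired sensors with each home, and call them
\emph{free}. For every slot $k$, a ring then has
\begin{equation}\label{eq:ports}
 Ln/2\text{ free sensors with home }k,\qquad
 L(N-1)n\text{ outputs with target }k.
\end{equation}
Its edges form a matching that avoids the free sensors and the outputs.

Let $Q=N(N-1)Ln$ be the total number of outputs of a ring. A cell has
$N^2(n+(N-1)s)\leq2N^2n$ actuators. The doublers attached to its guards
have at most $N^3s\cdot2N^2\leq Nn/2$ actuators. Hence a ring has at most
$3N^2Ln\leq6Q$ actuators.

Call a ring \emph{active} in a partition if at least one of its sensors
is displaced.

\begin{proposition}[Active rings]\label{prop:ring}
Suppose that a ring is active in a compatible partition and that none of
its own edges is a conflict. Then at least $L$ of its outputs fire, and
at least $L$ of its sensors are displaced.
\end{proposition}

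\begin{proof}
Let $\sigma_t,\omega_t,\varphi_t$ be the sums of the three counts in
Lemma~\ref{lem:amplifier} over the amplifiers of cell $t$.
A firing guard displaces the trigger of its doubler, by \eqref{eq:wire}.
Two relays then fire, by Lemma~\ref{lem:doubler}, and they displace two
sensors of the next cell. Different guards give different sensors.
Together with \eqref{eq:balance}, this yields
\begin{equation}\label{eq:ring}
 \sigma_{t+1}\geq2\varphi_t,\qquad \omega_t\geq\sigma_t-\varphi_t.
\end{equation}

If some cell has $\sigma_t>0$ and $\varphi_t=0$, apply the second part of
Lemma~\ref{lem:amplifier} to an amplifier of that cell with a displaced
sensor. This gives both conclusions.

Otherwise, $\sigma_t>0$ always implies $\varphi_t>0$, and hence
$\sigma_{t+1}>0$. Since the ring is active, $\varphi_t\geq1$ for all $L$
cells. Summing \eqref{eq:ring} around the ring gives
\[
 \sum_t\sigma_t\geq2\sum_t\varphi_t\geq2L,\qquad
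 \sum_t\omega_t\geq\sum_t\sigma_t-\sum_t\varphi_t
 \geq\sum_t\varphi_t\geq L.\qedhere
\]
\end{proof}

By \eqref{eq:ports}, a ring has $2N-2$ outputs per free sensor. This ratio
does not depend on $L$, so the number of forced outputs can be made larger
than the ratio.

\section{Large repairs}

Keep $N$, $L$ and $Q$ as in Section~\ref{sec:gadgets}, and fix an integer
$D\geq0$. Put
\[
 b=2N-2,\qquad \lambda=\min\{L/2-1,\,b\},\qquad M_j=3Q^2b^j.
\]
For $j=0,\ldots,D$, let \emph{layer $j$} consist of $M_j$ rings.
Fix $j<D$ and a slot $k$. By \eqref{eq:ports}, the number of outputs with
target $k$ in layer $j$ equals the number of free sensors with home $k$
in layer $j+1$. We wire these two sets by a bijection. The bijections are
chosen by the usual random construction of expanders \cite{Pinsker}.

\begin{lemma}[Wiring the layers]\label{lem:layers}
The bijections can be chosen with the following property for every $j<D$.
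For any $\lambda^j$ rings of layer $j$ and any choice of $L$ outputs from
each of them, the wires from the chosen outputs reach more than
$\lambda^{j+1}$ rings of layer $j+1$.
\end{lemma}

\begin{proof}
We treat each $j$ separately. Choose the $N$ bijections independently and
uniformly at random. Put $t=\lambda^j$ and $\theta=\lambda t/M_{j+1}$.
Since $\lambda\leq b$,
\begin{equation}\label{eq:theta}
 \theta\leq\frac{t}{M_j}\leq\frac1{3Q^2}.
\end{equation}
If the property fails, there are $t$ rings of layer $j$, a choice of $L$
outputs in each, and $\lambda t$ rings of layer $j+1$ that receive all
$Lt$ wires. Fix these choices. For every slot, the receiving rings contain
a fraction $\theta$ of the free sensors of layer $j+1$ with that home.
Expose the wires one at a time. Given that all earlier wires end in these
rings, the next does so with probability at most $\theta$.
The fixed choices thus have probability at most $\theta^{Lt}$.

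Use $\binom{M}{a}\leq(\mathrm eM/a)^a$, \eqref{eq:theta}, and
$\lambda+1\leq L/2$. The probability of failure is at most
\begin{align*}
 \binom{M_j}{t}Q^{Lt}\binom{M_{j+1}}{\lambda t}\theta^{Lt}
 &\leq(\mathrm e/\theta)^{(\lambda+1)t}(Q\theta)^{Lt}\\
 &\leq(\mathrm eQ^2\theta)^{Lt/2}
 \leq(\mathrm e/3)^{Lt/2}<1.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Large repairs]\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $N\geq2$, $L\geq6$ and $D\geq0$ be integers, with $L$ even, and put
$b=2N-2$ and $\lambda=\min\{L/2-1,b\}$. There is a system with horizon $N$,
equal rank increments, and $d$ actuators, where
\begin{equation}\label{eq:size}
 b^D\leq d\leq N^{CL\log L}\,b^D.
\end{equation}
It has a matching conflict graph and a compatible partition $\calI$ with
exactly one conflict such that the following statements hold.
\begin{enumerate}
\item[(a)] A conflict-free compatible partition exists, and
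$\lambda^D\leq R(\calI)\leq d/N$.
\item[(b)] Every sequence of updates that leads from $\calI$ to a
conflict-free partition and never increases $\kappa$ contains an update
moving at least $L$ actuators.
\item[(c)] If the basis conditions are dropped, one exchange removes the
conflict and creates no other.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the layers $0,\ldots,D$, wired as in Lemma~\ref{lem:layers}.
Add a doubler for slot~1, called the root. Wire its $2(N-1)^2\leq M_0$
relays to free sensors in distinct rings of layer~0. Take two copies of
this whole construction, and join the two root triggers by an edge.
Let $\calI$ be the initial partition of the direct sum of all these
configurations. Lemma~\ref{lem:shift} gives a system with equal rank
increments for which $\calI$ is compatible.

Each actuator lies on at most one edge. The edge between the root triggers
is a conflict, because both have home~1. Every other edge is a wire or a
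pair $\{\alpha_\ell,\beta_\ell\}$. Thus $\kappa(\calI)=1$.

Since $b\geq2$, each copy has at most $2M_D=6Q^2b^D$ rings. Hence
\[
 b^D\leq d\leq2\,(2N^2+6Q\cdot6Q^2b^D)\leq73\,Q^3b^D.
\]
Also $\log Q\leq\log(N^2L)+m\log L=O(L\log L\log N)$.
This proves \eqref{eq:size}.

We use one observation in both (a) and (b). Consider a compatible partition
in which every conflict is an edge of a ring. The root triggers are in
different slots, so one of them is displaced. By Lemma~\ref{lem:doubler},
two relays of that root fire. By \eqref{eq:wire},
\begin{equation}\label{eq:start}
 \text{at least two rings in layer $0$ of one copy are active.}
\end{equation}

To prove (a), first interchange slots 1 and 2 throughout one copy.
This preserves compatibility, creates no conflict inside either copy, and
separates the root triggers. Each copy has $d/(2N)$ actuators in every
slot, so the update moves $d/N$ actuators.

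Now consider any compatible partition with fewer conflicts than $\calI$.
It has no conflict. We claim that, in the copy given by \eqref{eq:start},
layer $j$ has at least $\lambda^j$ active rings. This holds for $j=0$.
Suppose that it holds for some $j<D$, and choose $\lambda^j$ active rings
of layer $j$. By Proposition~\ref{prop:ring}, at least $L$ outputs fire in
each of them. By Lemma~\ref{lem:layers}, their wires reach more than
$\lambda^{j+1}$ rings of the next layer. These rings are active, by
\eqref{eq:wire}. This proves the claim. Each active ring of layer $D$
contains a moved actuator, so $R(\calI)\geq\lambda^D$.

For (b), let $\sigma$ denote the total number of displaced sensors.
We show that every compatible partition with $\kappa\leq1$ satisfies
\begin{equation}\label{eq:gap}
 \sigma=0\quad\text{or}\quad\sigma\geq L.
\end{equation}
If no ring contains a conflict, this follows from
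Proposition~\ref{prop:ring}. Otherwise the only conflict is an edge of a
ring. Two rings are then active, by \eqref{eq:start}, and one of them has
no conflict. Proposition~\ref{prop:ring} gives $\sigma\geq L$.
This proves \eqref{eq:gap}.

In a sequence as in (b), every partition has $\kappa\leq1$.
The first has $\sigma=0$, and the last has $\sigma>0$ by \eqref{eq:start}.
By \eqref{eq:gap}, the first update that makes $\sigma$ positive moves at
least $L$ sensors.

For (c), exchange one root trigger with an output in layer $D$ whose home
is slot~2. This output lies on no edge, so no conflict remains.
\end{proof}

\begin{corollary}[Fixed horizon]\label{cor:fixed}
For every $N\geq2$, there is a constant $c_N=\exp(-O(N\log^2N))$ with the
following property. There are arbitrarily large systems with horizon $N$,
equal rank increments, a matching conflict graph, and a compatible
partition $\calI$ with one conflict, for which
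\[
 c_Nd\leq R(\calI)\leq d/N.
\]
\end{corollary}

\begin{proof}
Take $L=4N-2$ in Theorem~\ref{thm:main}. Then $\lambda=b$, so
\eqref{eq:size} gives
$R(\calI)\geq b^D\geq N^{-CL\log L}d$. Let $D$ tend to infinity.
\end{proof}

The same proof applies to every even $L\geq4N-2$, with a constant depending
on $N$ and $L$. Thus a linear lower bound and part~(b) of
Theorem~\ref{thm:main} hold in the same example, for any prescribed bound
on the size of an update.

\begin{corollary}[Growing horizon]\label{cor:growing}
Fix a real number $K\geq1$. There is a sequence of systems with
$d\to\infty$, equal rank increments, matching conflict graphs, and
compatible partitions $\calI$ with one conflict, for which
\[
 N=(\log d)^{K+o(1)},\qquad d^{1/K-o(1)}\leq R(\calI)\leq d/N.
\]
\end{corollary}

\begin{proof}
For an integer $t\geq2$, take $N=\lceil t^K\rceil$, $L=2t+2$ and
$D=\lceil t\log^2t\rceil$. Then $\lambda=t$. As $t\to\infty$,
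\[
 D\log b=(K+o(1))\,t\log^3t,\qquad L\log L\log N=O(t\log^2t).
\]
By \eqref{eq:size}, $\log d=(K+o(1))\,t\log^3t$. This gives the formula
for $N$. Finally,
$\log R(\calI)\geq D\log t\geq t\log^3t=(1/K-o(1))\log d$.
\end{proof}

For $K=1$, the horizon is $(\log d)^{1+o(1)}$ and every repair moves
$d^{1-o(1)}$ actuators. In a decoupled system with the same $N$ and $d$
and a matching conflict graph, Proposition~\ref{prop:decoupled} gives a
strict improvement that moves $O(\log d/\log\log d)$ actuators.

\section{Discussion}

For every fixed horizon $N\geq2$, the largest number of moves needed to
remove a removable conflict has order $d$. This remains true for equal
rank increments and a matching conflict graph. A method that accepts only
strict improvements of size $o(d)$ therefore cannot repair all these
schedules. For decoupled systems with a matching conflict graph and fixed
$N\geq5$, the corresponding order is $\log d$. The difference comes from
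the linear relations between distinct columns. The configurations and
their analysis are valid over every field.

Some questions remain. The constant $c_N$ is very small, and we have not
determined its best possible dependence on $N$. We also have no upper bound
matching Corollary~\ref{cor:growing} for $K>1$. Repairs do become short
when the horizon is long enough. In a shift system, every actuator has at
least $N-1$ compatible exchange partners. Hence, for a matching conflict
graph, \cite[Theorem~2]{KK2} gives an improving exchange as soon as
$N\geq\rho$. It would be interesting to know whether, for matchings,
$N\geq d^{\eta}$ already gives improving updates of size bounded in terms
of $\eta>0$. Finally, Theorem~\ref{thm:main}(b) concerns sequences that
never raise the conflict count. It does not exclude repair by small updates
that allow temporary conflicts, although their total number of moves is
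still at least $R(\calI)$.

\end{document}
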